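# Multi-Step MAML with Arbitrary Inner Stepsize: Inner Noise Makes the Meta Gradient Computable at Polynomial, Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for $N$-step model-agnostic meta-learning (MAML) with nonconvex losses either require an inner stepsize of order $1/N$ or grow exponentially with $N$. Evolution strategies avoid this growth, but their gradient estimates have variance proportional to the dimension $d$. We show that both costs disappear when the inner steps carry Gaussian noise. For every inner stepsize and every positive noise level, the meta gradient of the noisy inner loop can be estimated with a number of oracle calls that is polynomial in $N$ and independent of $d$. The losses need only be Lipschitz and smooth. For a bounded test loss, we give (a) a Hessian-free estimator that reaches accuracy $\epsilon$ with $O(N^2\epsilon^{-4})$ calls, and (b) an estimator for general update rules that needs $O(N^{3+\delta}\epsilon^{-2-\delta})$ calls for any fixed $\delta>0$. The latter is nearly optimal in $\epsilon$, and it yields an $\epsilon$-stationary point in $O(N^{3+\delta}\epsilon^{-3-\delta})$ calls. The inner noise is essential: if only the initialization is perturbed, every algorithm needs $\Omega(\min\{d,e^{c\alpha N}\})$ calls to estimate the meta gradient, where $\alpha$ is the inner stepsize.

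## 1 Introduction

Meta-learning uses a collection of tasks to prepare a model for new ones. MAML (Finn et al., 2017) does so by learning an initialization. Its inner stage adapts the initialization to a task by $N$ gradient steps of size $\alpha$. Its outer stage follows the gradient of the adapted loss, called the meta gradient.

Ji, Yang and Liang (2022) proved that multi-step MAML converges for nonconvex $L$-smooth losses when $\alpha L<2^{1/(2N)}-1$. This keeps $\alpha LN$ below $1/2$, so additional steps do not lengthen the total adaptation time. The main obstacle to a larger stepsize is that backpropagation multiplies $N$ Jacobians, and their product can have norm $(1+\alpha L)^N$. Such explosions are well documented in learned optimizers and differentiable simulators (Parmas et al., 2018; Metz et al., 2019, 2021).

The usual remedy is to perturb the initialization and estimate the gradient from loss values, as evolution strategies (ES) do. The mean squared error of that estimate is proportional to $d$. One thus pays either exponentially for the horizon or linearly for the dimension. *This paper shows that with noise in the inner stage, neither price has to be paid.*

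### 1.1 Main Contributions

We prove that the meta gradient of a noisy inner loop is an expected linear combination of the *gradients* met along the inner path. The scalar weights have a total second moment that is independent of $d$ and, for a bounded test loss, of $N$. Ordinary inner gradients can therefore filter the noise out of an ES estimate. This gives a simple Hessian-free algorithm that stores $O(1)$ vectors.

We then construct a second estimator whose dependence on the accuracy is nearly optimal. It applies to any update rule with bounded increments and Jacobians. Both estimators yield convergence guarantees for every $\alpha$ and $N$, without convexity, contraction, mixing or low-rank assumptions. A lower bound shows that no such estimator exists when only the initialization is perturbed.

The table lists the oracle calls needed to estimate the meta gradient to accuracy $\epsilon$, for a bounded test loss and a fixed stepsize, noise level and smoothness.

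| Method | Inner noise | Oracle calls |
|---|---|---|
| Backpropagation | optional | $O(N(1+\alpha L)^{2N}\epsilon^{-2})$ |
| ES | optional | $O(Nd\,\epsilon^{-2})$ |
| Any algorithm, constant $\epsilon$ (Theorem 1) | absent | $\Omega(\min\{d,e^{c\alpha N}\})$ |
| Algorithm 1, Hessian-free (Theorem 2) | present | $O(N^2\epsilon^{-4})$ |
| Algorithm 2 (Theorem 3) | present | $O(N^{3+\delta}\epsilon^{-2-\delta})$ |

### 1.2 Related Work

**Optimization theory for MAML.** Fallah et al. (2020) analyzed one inner step. Ji et al. (2022) analyzed $N$ steps with $\alpha=O(1/(NL))$ and obtained $O(N\epsilon^{-6})$ gradient computations under resampling. Zhang and Razaviyayn (2026) treat general finite unrolling, with bounds exponential in the product of negative curvature and adaptation time. These works concern a noiseless inner loop, so their objective differs from ours.

**Hessian-free methods.** First-order MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) use the last gradient and the sum of the inner gradients, respectively. Both are biased. Chayti and Jaggi (2024) give a convergent first-order method for a bilevel formulation. ES-MAML (Song et al., 2020) and persistent ES (Vicol et al., 2021) use Gaussian smoothing. Malladi et al. (2023) obtain zeroth-order rates that depend on the effective rank of the Hessian, which may be of order $d$ in our setting. The closest algorithm to Algorithm 1 is guided ES (Maheswaranathan et al., 2019), which searches mainly in the span of surrogate gradients. Its usefulness depends on their correlation with the true gradient. Proposition 2 guarantees such a correlation.

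**Differentiating unstable stochastic dynamics.** Moving a derivative onto the noise is classical (Elworthy and Li, 1994; Nualart, 2006). Parmas et al. (2018), Metz et al. (2019), Suh et al. (2022) and Ni (2025) combine pathwise and likelihood-ratio derivatives. To our knowledge, no previous estimator has an error bound for the whole gradient that is both polynomial in the horizon and independent of the dimension, for general smooth updates.

**Tools.** We use randomized Kaczmarz projections (Strohmer and Vershynin, 2009), low-degree truncations of likelihood ratios (Kunisky et al., 2019), and randomized multilevel Monte Carlo (Blanchet and Glynn, 2015; Asi et al., 2021). Our outer stage is SPIDER (Fang et al., 2018), with importance weights as in Papini et al. (2018).

## 2 Problem Setup

### 2.1 Noisy Multi-Step MAML

An *episode* $\theta=(l_0,\dots,l_{N-1},f)$ is a random tuple of $N\ge1$ training losses and a test loss on $\mathbb R^d$. In the **resampling case**, these are the losses on independent minibatches, of any size, from a random task. In the **finite-sum case**, every $l_j$ is the support loss of a random task and $f$ is its query loss.

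Fix $\alpha,\sigma>0$ and put $b_j=-\alpha\nabla l_j$. A *rollout* from $w$ is
$$X_0=w+\sigma\xi_0,\qquad X_{j+1}=X_j+b_j(X_j)+\sigma\xi_{j+1}\quad(0\le j<N),\tag{1}$$
where the $\xi_j\sim\mathcal N(0,I)$ are independent. This is the update of stochastic gradient Langevin dynamics (Welling and Teh, 2011). The meta objective is
$$\mathcal L(w)=\mathbb E_\theta\mathcal L_\theta(w),\qquad \mathcal L_\theta(w)=\mathbb E[f(X_N)\mid\theta].$$
We write $m_0=w$ and $m_{j+1}=X_j+b_j(X_j)$, so that $X_j\sim\mathcal N(m_j,\sigma^2I)$ given the past.

The objective $\mathcal L$ is the exact test loss of procedure (1). We do not claim that it approximates the noiseless objective, since each perturbation has norm about $\sigma\sqrt d$. Our bounds are polynomial in $1/\sigma$, and "dimension-free" always refers to a given $\sigma$. By the heat equation, one perturbation raises an expected training loss by at most $\frac{\sigma^2}{2}\sup\operatorname{tr}\nabla^2l_j$.

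### 2.2 Oracle Model

An algorithm may draw independent episodes and query each at several points. One *oracle call* evaluates $f$, $\nabla f$, $b_j$ or $J_j^\top v$ at one point, where $J_j$ is the Jacobian of $b_j$ and $v$ is a chosen vector. For gradient updates the last operation is a Hessian-vector product. A rollout costs $O(N)$ calls.

## 3 Convergence of Noisy Multi-Step MAML in the Hessian-Free Case

We state the assumptions, explain the obstacles, establish two properties of the meta gradient, and then give the algorithm and its guarantees.

### 3.1 Basic Assumptions

**Assumption 1.** In every episode, $f$ is $C^1$ with $\|\nabla f\|\le G$, and each $l_j$ is $C^2$ with $\|\nabla l_j\|\le G$ and $\|\nabla^2l_j\|\le L$. Moreover, $\mathbb E|f(0)|<\infty$.

Matrix norms are operator norms unless marked $F$ for Frobenius. Unlike Ji et al. (2022), we bound the gradients. We do not need Lipschitz Hessians or any condition on $\alpha$.

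Let $B_0\in(0,\infty]$ bound $\sup f-\inf f$ in every episode. Fix any
$$B\ge\min\{B_0,\;4\sigma G\sqrt{N+1}+2\alpha NG^2\},\qquad\text{and put}\quad\gamma=B/\sigma,\quad R=\alpha G/\sigma .$$
Thus $B$ can be taken constant for a bounded test loss, and $O(N)$ in general. Lemma 2 in Appendix A shows that $\|\nabla\mathcal L_\theta\|\le\gamma$. In statements about optimization, $\Delta$ is a positive upper bound on $\mathcal L(w_0)-\inf\mathcal L$.

### 3.2 Challenges of Estimating the Meta Gradient

First, the noise does not shrink the Jacobians, so backpropagation can still explode. Second, the ES estimate multiplies a loss value by $\xi_0$, whose squared norm is about $d$. Third, one can backpropagate through a single step and use ES for the rest, but the variance then involves $\|\nabla^2l_j\|_F^2$. This can also be of order $d$, as it is for $l(x)=d^{-1}\sum_i\sin(\sqrt d\,x_i)$, where $G=L=1$.

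Without inner noise, no algorithm overcomes these obstacles.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma=1$ and $\alpha\in(0,1]$, and delete $\xi_1,\dots,\xi_N$ from (1). Suppose a randomized algorithm estimates $\nabla\mathcal L(0)$ within $1/10$, with probability at least $1/2$, on every problem satisfying Assumption 1 with $G=L=1$ and $B_0=2$. Then in the worst case it makes at least*
$$\tfrac16\min\{d,e^{c\alpha N}\}-2$$
*oracle calls. This holds even for a single task with $l_0=\dots=l_{N-1}$ and third derivatives bounded by $2$, and even if a call returns all derivatives of the losses.*

### 3.3 Properties of the Meta Gradient

Fix an episode, and define the value functions
$$V_N=f,\qquad W_j(x)=\mathbb EV_j(x+\sigma\xi),\qquad V_j(x)=W_{j+1}(x+b_j(x)).$$
Then $V_j(X_j)=\mathbb E[f(X_N)\mid X_0,\dots,X_j]$ and $\mathcal L_\theta=W_0$. A standard telescoping argument replaces the product of Jacobians by a sum.

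**Proposition 1.** *For each episode,*
$$\nabla\mathcal L_\theta(w)=\mathbb E\nabla f(X_N)+\sum_{j<N}\Lambda_j,\qquad\Lambda_j=\mathbb E\big[J_j(X_j)^\top\nabla V_{j+1}(X_{j+1})\big].$$

The next identity removes the Hessians altogether.

**Proposition 2.** *Under Assumption 1, for each episode and each $w$ there are scalar functions $\omega_0,\dots,\omega_{N-1}$ of the rollout such that*
$$\nabla\mathcal L_\theta(w)=\mathbb E\Big[\nabla f(X_N)-\alpha\sum_{j<N}\omega_j\nabla l_j(X_j)\Big],\qquad\sum_{j<N}\mathbb E\omega_j^2\le\frac{(1+\alpha L)^2B^2}{\sigma^4}.$$

The exact meta gradient is therefore the first-order MAML direction plus a reweighted Reptile direction. Our algorithm never computes the weights. It uses only their existence.

### 3.4 Main Convergence Result

Given a random vector $Y$, called the *probe*, let $P_1,P_2,\dots$ be the orthogonal projectors onto the spans of independent copies of $Y$. Draw $t$ uniformly from $\{0,\dots,n-1\}$. The *filter of size $n$* is
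$$Q=I-\Phi,\qquad\Phi=(I-P_t)\cdots(I-P_1).\tag{2}$$
It can be applied to a vector one probe at a time.

> **Algorithm 1: filtered ES.** Input: $w$ and $n$.
> 1. Draw an episode.
> 2. Average $n$ independent copies of $\big(f(X_N)-f(X'_N)\big)\xi_0/\sigma$, where $X,X'$ are independent rollouts from $w$ and $\xi_0$ belongs to $X$. Call the average $z$.
> 3. Generate each probe from a fresh rollout. It equals $\nabla f(X_N)$ with probability $1/2$, and $\nabla l_j(X_j)$ with probability $1/(2N)$ for each $j<N$.
> 4. Return $\widehat g=Qz$, where $Q$ is the filter of size $n$.

The algorithm uses at most $3n$ rollouts and no Hessians. Besides the data, it stores $O(1)$ vectors.

**Theorem 2.** *Let Assumption 1 hold, and put $A^2=2G^2+2NR^2(1+\alpha L)^2\gamma^2$. For all $\alpha,\sigma,N,d$ and $w$, Algorithm 1 satisfies*
$$\|\mathbb E\widehat g-\nabla\mathcal L(w)\|\le A/\sqrt n,\qquad\mathbb E\|\widehat g\|^2\le12\gamma^2 .$$

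**Corollary 1.** *Let $0<\epsilon\le\gamma$. Without Hessian-vector products, $\nabla\mathcal L(w)$ can be estimated with mean squared error at most $\epsilon^2$ in*
$$O\big(N(1+A^2/\epsilon^2)\,\gamma^2/\epsilon^2\big)$$
*oracle calls. Multiplying this budget by $O(1+\Delta/(\sigma\epsilon))$ suffices to find $\widehat w$ with $\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\epsilon$. The number of sampled tasks is then $O\big((1+\Delta/(\sigma\epsilon))\gamma^2/\epsilon^2\big)$.*

For a bounded test loss and any fixed stepsize, stationarity thus costs $O(N^2\epsilon^{-5})$ calls and $O(\epsilon^{-3})$ tasks.

## 4 Convergence with General Updates and Nearly Optimal Accuracy

### 4.1 Basic Assumptions

The updates in (1) need no longer be gradients.

**Assumption 2.** The test loss is as in Assumption 1. Each $b_j$ is $C^1$, with $\|b_j\|\le\alpha G$ and $\|J_j\|\le\alpha L$.

Assumption 1 is a special case. So is the smoothly clipped update $-\alpha\nabla l_j/\sqrt{1+\|\nabla l_j\|^2/G^2}$, which allows training losses with unbounded gradients. Proposition 1 remains valid.

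Fix $\delta\in(0,1]$ and $0<\epsilon\le\gamma$. To describe and analyze the estimator, we rescale space so that $\sigma=2$. This preserves $B$, $R$ and the Jacobians, and multiplies gradients, $\gamma$ and $\epsilon$ by a common factor. Set
$$\Gamma=2+\alpha L+R,\quad a=4\Gamma,\quad r=\lceil4/\delta\rceil,\quad s=a^{-2r-3},\quad p=\Big\lceil\frac1r\log_a\frac{2NB}{\epsilon}\Big\rceil.\tag{3}$$
In these units $B=2\gamma$, $\|b_j\|\le a/2$ and $\|J_j\|\le a$. Also $a\ge8$.

### 4.2 Properties of the Meta Gradient

We estimate one term $\Lambda_j$ by pairing each of $n$ Jacobians with each of $n$ continuations of the rollout. This produces $n^2$ pairs for the price of $O(n)$ rollouts. Fix the episode and $j$, and write $b=b_j$ and $J=J_j$.

**Decoupling.** Given $m_j$, draw a Gaussian pair
$$(\mu,z)\sim\mathcal N\left((m_j,m_j),\begin{pmatrix}4-s^2&4\\4&6\end{pmatrix}\otimes I\right).\tag{4}$$
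Let $\zeta,\eta,\eta'$ be independent standard Gaussian vectors, and put $x=\mu+s\zeta$. Both $(x,\,z+\eta+\eta')$ and $(X_j,\,X_j+2\xi_{j+1})$ have covariance $\left(\begin{smallmatrix}4&4\\4&8\end{smallmatrix}\right)\otimes I$ given $m_j$. Hence
$$(X_j,X_{j+1})\overset{\text{law}}=\big(x,\;z+b(x)+\eta+\eta'\big).\tag{5}$$
Given $(\mu,z)$, the future now depends on $x$ only through $b(x)$.

**Polynomial weights.** Let $\bar b$ be the average of $b$ over $\lceil1/s\rceil$ fresh points from $\mathcal N(\mu,s^2I)$. Put
$$v(x)=b(x)-\bar b,\qquad U(\eta)=\mathbb E_{\eta'}\nabla V_{j+1}(z+\bar b+\eta+\eta').$$
Then $\|v(x)\|\le a$. An exact importance weight for the shift $v(x)$ would have second moment $e^{\|v(x)\|^2}$, which is too large when the noise is small. We truncate it instead. Define polynomials $h_q$ and $\Psi$ by
$$e^{t\langle v,\eta\rangle-t^2\|v\|^2/2}=\sum_{q\ge0}t^qh_q(v,\eta),\qquad\Psi(v,\eta)=\sum_{q=0}^ph_q(v,\eta).$$
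Given $(\mu,z,\bar b)$, our target is
$$\bar\Lambda=\mathbb E_{x,\eta}\big[\Psi(v(x),\eta)\,J(x)^\top U(\eta)\big].$$

**Proposition 3.** *Under Assumption 2, $\|\mathbb E\bar\Lambda-\Lambda_j\|\le Ba^{-rp}\le\epsilon/(2N)$.*

**The local estimator.** Given $\eta$, continue two independent rollouts from $X_{j+1}=z+\bar b+\eta+\eta'$ and $X'_{j+1}=z+\bar b+\eta+\eta''$, where $\eta''$ is another standard Gaussian vector. Put $\widehat U=(f(X_N)-f(X_N'))\eta'$. Independently draw $n$ copies $x_i$ of $x$, $n$ copies $(\eta_k,\widehat U_k)$, and a filter $Q$ of size $n$ with probe $b(x)$. Set
$$\widehat\Lambda_n=\frac1{n^2}\sum_{i=1}^nJ(x_i)^\top Q\sum_{k=1}^n\Psi(v(x_i),\eta_k)\,\widehat U_k.\tag{6}$$
This takes $O(nN)$ oracle calls.

**Proposition 4.** *Let Assumption 2 hold, and put $D=256\,a^{2p+2}B^2/s^2$. Given $(\mu,z,\bar b)$, we have $\|\bar\Lambda\|^2\le D$ and $\mathbb E\|\widehat\Lambda_n-\bar\Lambda\|^2\le D/n$.*

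### 4.3 Main Convergence Results

> **Algorithm 2: multilevel filtered estimator.** Let $\ell_*=\lceil\log_2(4N^2D/\epsilon^2)\rceil$.
> 1. Draw an episode, a rollout $X$ from $w$, and a uniform $j\in\{0,\dots,N-1\}$.
> 2. Using $m_j$ from this rollout, draw $(\mu,z)$ from (4) and compute $\bar b$.
> 3. Draw $\ell\ge1$ with probability $2^{-\ell}$. Using (6), put
> $$\widetilde\Lambda=\widehat\Lambda_1+\mathbf 1\{\ell\le\ell_*\}\,2^\ell\big(\widehat\Lambda_{2^\ell}-\widehat\Lambda_{2^{\ell-1}}\big).$$
> 4. Return $\widehat g=\nabla f(X_N)+N\widetilde\Lambda$.

**Theorem 3.** *Let Assumption 2 hold, with arbitrary $\alpha,\sigma,N$ and $d$. For $\delta\in(0,1]$ and $0<\epsilon\le\gamma$, put*
$$H=(2+\alpha L+\alpha G/\sigma)^{C/\delta}\,(N\gamma/\epsilon)^\delta,$$
*where $C$ is a sufficiently large absolute constant. At every $w$, Algorithm 2 makes at most $HN$ oracle calls in expectation, and*
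$$\|\mathbb E\widehat g-\nabla\mathcal L(w)\|\le\epsilon,\qquad\mathbb E\|\widehat g\|^2\le2G^2+HN^2\gamma^2.$$

**Corollary 2.** *In the same setting, $\nabla\mathcal L(w)$ can be estimated with mean squared error at most $\epsilon^2$ in*
$$O\big(H^2N(G^2+N^2\gamma^2)/\epsilon^2\big)$$
*expected oracle calls. Multiplying this budget by $O(1+\Delta/(\sigma\epsilon))$ suffices to find $\widehat w$ with $\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\epsilon$.*

Replacing $\delta$ by $\delta/2$ gives the rates in the abstract. For fixed $\delta$, the bounds are polynomial in every parameter, also for unbounded test losses.

The exponent $2$ for gradient estimation cannot be lowered. If $b_j=0$ and $f(x)=\pm\sin x_1$ with a random sign, then estimating $\nabla\mathcal L(0)$ means estimating the bias of a coin. For fixed $N$ and $\sigma$, this takes $\Omega(\epsilon^{-2})$ episodes. The near-optimality concerns oracle calls only, since evaluating (6) also takes $O(n^2)$ vector operations.

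## 5 Proofs of Main Results

Lemmas 1–4 are in Appendix A, and Lemma 5 is in Appendix B. Since $\|\nabla\mathcal L_\theta\|\le\gamma$, we have $\nabla\mathcal L=\mathbb E_\theta\nabla\mathcal L_\theta$. It therefore suffices to prove the bias and moment bounds for a fixed episode.

### 5.1 Proofs for Section 3

#### Proof of Theorem 1

We build a task in which each oracle call reveals one bit, while the inner loop amplifies that bit into the test loss.

*Construction.* We may assume $\min\{d,e^{c\alpha N}\}>12$. Let $m$ be the largest odd integer at most $\min\{d-2,e^{c\alpha N}\}$. The losses depend only on coordinates $(t,u,x)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Fix three smooth functions:

- $\psi$ takes values in $[0,1]$, vanishes on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$;
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $-1$ on $[1,\infty)$;
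- $\vartheta$ is nondecreasing, equals the identity on $(-\infty,1]$, and is constant on $[2,\infty)$.

For $\nu\in\{\pm1\}^m$, put
$$M_\nu(x)=\operatorname{sign}\sum_i\nu_i\operatorname{sign}x_i,\qquad y(x)=M_\nu(x)\prod_i\psi(1600\,m\,x_i).$$
The function $y$ is smooth, because it vanishes near the coordinate hyperplanes. Its partial derivatives of order $i\le3$ are $O(m^i)$, so the corresponding tensors have norm $O(m^{9/2})$. With $\kappa=m^{-5}$, define $f=\tanh u$ and
$$l=c_0\Big[-\vartheta(t-T)+\chi(t-T)\big(1-e^{-u^2/2}\big)-\kappa\,y(x)\arctan u\Big].$$
For a small absolute constant $c_0\le1$, the first three derivatives of $l$ have norm at most $1$, whatever $T$ is. Set
$$h=\alpha c_0,\qquad n=\lceil16h^{-1}\ln(3/\kappa)\rceil,\qquad T=2+nh.$$
Since $\ln m\le c\alpha N$, a small enough $c$ ensures $N\ge2n+\lceil5/h\rceil$.

*Amplification.* Suppose all $|x_i|>1/(1600m)$. Then $x$ never moves, and $y=\pm1$. Consider $y=1$, $|t_0|\le2$ and $u_0\ge-2$.

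The coordinate $t$ never decreases. It increases by exactly $h$ while $t\le T$, and by at least $h$ while $t\le T+1$. Thus $\chi=1$ during the first $n$ steps, and $\chi=-1$ from step $n+\lceil5/h\rceil$ on. The update of $u$ is
$$u^+=u-h\chi\,ue^{-u^2/2}+h\kappa/(1+u^2),$$
which preserves $u\ge0$. Put $u_*=8\kappa/5$, and note that $e^{-2}\ge1/8$.

If $\chi=1$ and $-2\le u<0$, then $u^+\ge u$ and $u^+-u_*\ge(1-h/8)(u-u_*)$. As $(1-h/8)^n\le\kappa/3$, the coordinate $u$ is nonnegative by step $n$.

If $\chi=-1$ and $0\le u\le2$, then $u^++u_*\ge(1+h/8)(u+u_*)$. As $(1+h/8)^n\ge3/\kappa$, the coordinate $u$ exceeds $2$ within $n$ such steps, and it does not decrease afterwards. Hence $u_N\ge2$.

The conditions on $(t_0,u_0)$ hold with probability at least $0.9$. So the expected test loss for $y=1$ is some $\bar f\ge0.9\tanh2-0.1\ge3/4$. By the symmetry $u\mapsto-u$, it is $-\bar f$ for $y=-1$.

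*The gradient.* Given the initial value $x$, the expected test loss lies in $[-1,1]$. It equals $\bar fM_\nu(x)$ outside a set of Gaussian measure at most $1/1600$. Lemma 1(a) gives
$$\big\|\nabla_x\mathcal L(0)-\bar f\,\mathbb E[M_\nu(\xi)\xi]\big\|\le2/40.$$
Let $S$ be a sum of $m$ independent uniform signs. Then $\mathbb E[M_\nu(\xi)\xi]=\sqrt{2/\pi}\;\mathbb E|S|\;\nu/m$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{m/3}$. The $x$-block of a successful estimate is therefore within $0.15$ of $\lambda\nu/\sqrt m$, where $\lambda\ge0.34$. Its signs disagree with $\nu$ in at most $(0.15/0.34)^2m<m/4$ coordinates.

*Counting.* All derivatives of the losses at a point are determined by that point and at most one bit, $M_\nu(x)$. For a fixed random seed, an algorithm making $K$ calls thus has at most $2^K$ outputs. By Hoeffding's inequality, each output succeeds for at most an $e^{-m/8}$ fraction of all $\nu$. Averaging over the seed gives $2^Ke^{-m/8}\ge1/2$, so $K\ge m/6-1$. Finally, $m\ge\min\{d,e^{c\alpha N}\}-4$. ∎

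#### Proof of Proposition 1

We use only Assumption 2. By backward induction, each $V_j$ is $C^1$ with bounded gradient, and each $W_j$ has bounded derivatives of every positive order. We may thus differentiate under expectations. The chain rule gives
$$\nabla V_j(X_j)=(I+J_j(X_j)^\top)\,\mathbb E[\nabla V_{j+1}(X_{j+1})\mid X_j].$$
Hence $\mathbb E\nabla V_j(X_j)=\mathbb E\nabla V_{j+1}(X_{j+1})+\Lambda_j$. Sum over $j$ and use $\nabla\mathcal L_\theta(w)=\mathbb E\nabla V_0(X_0)$. ∎

#### Proof of Proposition 2

Let $u_j(x)=\nabla W_{j+1}(x+b_j(x))$, so that $\Lambda_j=-\alpha\,\mathbb E[\nabla^2l_j(X_j)u_j(X_j)]$. The $i$-th coordinate of $\nabla^2l_j\,u_j$ is $\langle\nabla\partial_il_j,u_j\rangle$. Apply Lemma 1(b) given the past of $X_j$ to obtain
$$\Lambda_j=-\alpha\,\mathbb E[\omega_j\nabla l_j(X_j)],\qquad\omega_j=\frac{\langle X_j-m_j,u_j(X_j)\rangle}{\sigma^2}-\operatorname{div}u_j(X_j).$$
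With Proposition 1, this proves the identity.

The Jacobian of $u_j$ at $X_j$ is $\nabla^2W_{j+1}(m_{j+1})(I+J_j(X_j))$. Lemma 1(b), followed by Lemma 1(a), gives
$$\begin{aligned}\mathbb E\omega_j^2&\le\mathbb E\Big[\sigma^{-2}\|\nabla W_{j+1}(m_{j+1})\|^2+(1+\alpha L)^2\|\nabla^2W_{j+1}(m_{j+1})\|_F^2\Big]\\&\le\frac{2(1+\alpha L)^2}{\sigma^4}\,\mathbb E\operatorname{Var}\big(V_{j+1}(X_{j+1})\mid X_j\big).\end{aligned}$$
Since $V_j(X_j)$ is a martingale, these expected conditional variances sum to at most $\operatorname{Var}f(X_N)$. By Lemma 2, this is at most $B^2/2$. ∎

#### Proof of Theorem 2

Let $g=\nabla\mathcal L_\theta(w)$. Attach to the probe $Y$ a coefficient $\lambda$, equal to $2$ when the test gradient is chosen and to $-2\alpha N\omega_j$ when step $j$ is chosen. Proposition 2 gives
$$g=\mathbb E[\lambda Y],\qquad\mathbb E[\lambda^2\|Y\|^2]\le2G^2+2\alpha^2G^2N\sum_j\mathbb E\omega_j^2\le A^2.$$
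By Lemma 2, $\mathbb Ez=g$. Since $z$ is independent of $Q$, the bias is $-\mathbb E\Phi g$. Take $(\lambda,Y)$ independent of $\Phi$, and let $P$ project onto the span of $Y$. For a unit vector $e$, Cauchy–Schwarz and Lemma 3 give
$$|\mathbb E\langle\Phi g,e\rangle|=|\mathbb E[\lambda\langle Y,\Phi^\top e\rangle]|\le A\big(\mathbb E\|P\Phi^\top e\|^2\big)^{1/2}\le A/\sqrt n.$$
For the second moment, Lemmas 2 and 3 give
$$\mathbb E[\|Qz\|^2\mid Q]\le\|Qg\|^2+2\gamma^2\|Q\|_F^2/n\le4\gamma^2+8\gamma^2.\qquad∎$$

#### Proof of Corollary 1

Take $n=\lceil2A^2/\epsilon^2\rceil$ and average $\lceil24\gamma^2/\epsilon^2\rceil$ independent runs. The squared bias and the variance are each at most $\epsilon^2/2$.

For stationarity, use Algorithm 1 with bias $\epsilon/8$ in Lemma 5. The lemma replaces $\sigma$ by $\sigma/\sqrt2$, which changes $A$ and $\gamma$ by at most a factor of two. Each run uses one episode. ∎

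### 5.2 Proofs for Section 4

We work with $\sigma=2$. Multiplying two generating functions and taking the expectation over $\eta$ gives
$$\mathbb E_\eta[h_q(v,\eta)h_{q'}(v',\eta)]=\mathbf 1\{q=q'\}\,\langle v,v'\rangle^q/q!.\tag{7}$$
Differentiating (7) once in $v$ and once in $v'$ gives the second moments of derivatives. For $\|v\|,\|v_1\|\le a$, we obtain
$$\mathbb E_\eta\Psi(v,\eta)^2\le3a^{2p},\qquad\mathbb E_\eta\langle\nabla_v\Psi(v,\eta),v_1\rangle^2\le\sum_{q\le p}\frac{q^2a^{2q}}{q!}\le6a^{2p}.\tag{8}$$
Lemma 2 gives, for every matrix $M$,
$$\mathbb E[\widehat U\mid\eta]=U(\eta),\qquad\|U(\eta)\|\le B,\qquad\mathbb E[\|M\widehat U\|^2\mid\eta]\le2B^2\|M\|_F^2.\tag{9}$$

#### Proof of Proposition 3

By (5), $\Lambda_j=\mathbb E[J(x)^\top U(\eta+v(x))]$. A Gaussian change of measure gives
$$\mathbb E_\eta U(\eta+v(x))=\sum_{q\ge0}(T_qU)(x),\qquad(T_qU)(x)=\mathbb E_\eta[h_q(v(x),\eta)U(\eta)].$$
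The expansion is valid because $\sum_qh_q$ converges in $L^2(\eta)$, by (7). The terms with $q\le p$ give $\bar\Lambda$.

Fix $(\mu,z,\bar b)$, and view $T_q$ as an operator from scalar $L^2(\eta)$ to scalar $L^2(x)$. Let $\rho=\langle v(x),v(x')\rangle$, where $x'$ is an independent copy of $x$. By (7), $T_qT_q^*$ has kernel $\rho^q/q!$. Its operator norm is at most its Hilbert–Schmidt norm. Applying this to each coordinate of $U$ yields
$$\mathbb E_x\|T_qU\|^2\le B^2\,(\mathbb E_{x,x'}\rho^{2q})^{1/2}/q!.\tag{10}$$

Now also average over $\bar b$. Then $\rho$ has mean $\mathbb E\|\bar b-\mathbb E_xb(x)\|^2\le sa^2$. Regard $\rho$ as a function of the standard Gaussians that generate $x$, $x'$ and the $n_0=\lceil1/s\rceil$ points defining $\bar b$. Its gradient has two blocks of norm at most $sa^2$, and $n_0$ blocks of norm at most $2sa^2/n_0$. It is therefore $3sa^2$-Lipschitz, and Lemma 1(c) gives
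$$\|\rho\|_{L^{2q}}\le7\sqrt q\,sa^2\le\sqrt q\,a^{-2r}.$$
Since $q!\ge q^{q/2}$, Jensen's inequality and (10) give $\mathbb E\|T_qU\|^2\le B^2a^{-2rq}$. Consequently,
$$\|\Lambda_j-\mathbb E\bar\Lambda\|\le aB\sum_{q>p}a^{-rq}\le Ba^{-rp}.$$
By (3), this is at most $\epsilon/(2N)$. ∎

#### Proof of Proposition 4

We condition on $(\mu,z,\bar b)$ throughout, and write $\Psi$ for $\Psi(v(x),\eta)$. By (8) and (9), $\|\bar\Lambda\|^2\le3a^{2p+2}B^2\le D$.

*Bias given the filter.* We have $\bar\Lambda-\mathbb E[\widehat\Lambda_n\mid\Phi]=\mathbb E_{x,\eta}[\Psi J^\top\Phi U]$. Let $e$ be any unit vector, and let $\partial_e$ denote the derivative in $x$ along $e$. Since $U(\eta)$ does not depend on $x$, Lemma 1(b) gives
$$\mathbb E_{x,\eta}\big[\Psi\langle Je,\Phi U\rangle\big]=\mathbb E_{x,\eta}\Big[\langle b(x),\Phi U\rangle\Big(\frac{\langle x-\mu,e\rangle}{s^2}\Psi-\partial_e\Psi\Big)\Big].$$
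By (8), the factor in parentheses has $L^2$ norm at most $\sqrt3a^p/s+\sqrt6a^p\le2a^p/s$. Apply Cauchy–Schwarz, take the supremum over $e$, and average over $\Phi$. Lemma 3 then gives
$$\mathbb E\big\|\bar\Lambda-\mathbb E[\widehat\Lambda_n\mid\Phi]\big\|^2\le\frac{4a^{2p}}{s^2}\,\mathbb E\langle b(x),\Phi U\rangle^2\le\frac{4a^{2p+2}B^2}{s^2n}.\tag{11}$$

*Variance given the filter.* Let $F=\Psi J(x)^\top Q\widehat U$ be one summand of (6). Put $F_1=\mathbb E[F\mid x]$ and $F_2=\mathbb E[F\mid\eta,\widehat U]$. Two summands are independent unless they share an index. The variance of $\widehat\Lambda_n$ is therefore at most
$$\frac{\mathbb E\|F_1\|^2+\mathbb E\|F_2\|^2}{n}+\frac{\mathbb E\|F\|^2}{n^2}.$$
From (8), (9), $\|Q\|\le2$ and $\|Q\|_F^2\le4n$, we obtain
$$\mathbb E\|F_1\|^2\le12a^{2p+2}B^2,\qquad\mathbb E\|F\|^2\le24\,n\,a^{2p+2}B^2.$$
Next, $F_2=M(\eta)^\top Q\widehat U$, where $M(\eta)=\mathbb E_x[\Psi J(x)]$. Lemma 4 gives $\|M(\eta)\|_F^2\le9a^2s^{-2}\,\mathbb E_x\Psi^2$. Hence
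$$\mathbb E\|F_2\|^2\le8B^2\,\mathbb E\|M(\eta)\|_F^2\le216\,a^{2p+2}B^2/s^2.$$
Adding (11) and using $4+12+24+216=256$ completes the proof. ∎

#### Proof of Theorem 3

Condition on the episode, $j$ and $(\mu,z,\bar b)$. The corrections telescope in expectation, so $\mathbb E\widetilde\Lambda=\mathbb E\widehat\Lambda_{2^{\ell_*}}$. By Proposition 4, this is within $\sqrt{D/2^{\ell_*}}\le\epsilon/(2N)$ of $\bar\Lambda$. Propositions 1 and 3 then bound the bias of $\widehat g$ by $\epsilon$.

Proposition 4 also gives
$$\mathbb E\|\widehat\Lambda_1\|^2\le4D,\qquad\mathbb E\|\widehat\Lambda_{2^\ell}-\widehat\Lambda_{2^{\ell-1}}\|^2\le6D\,2^{-\ell}.$$
Thus $\mathbb E\|\widetilde\Lambda\|^2\le8D+12D\ell_*$, and $\mathbb E\|\widehat g\|^2\le2G^2+40N^2D\ell_*$. Level $\ell$ costs $O(2^\ell N)$ calls and has probability $2^{-\ell}$. Including the computation of $\bar b$, the expected cost is $O(N\ell_*+1/s)$.

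It remains to substitute (3). We have $a\le\Gamma^3$ and $a^{2p}\le a^2(4N\gamma/\epsilon)^{\delta/2}$. Using $\ln y\le(2/\delta)y^{\delta/2}$, each of $D/\gamma^2$, $\ell_*$ and $1/s$ is at most $\Gamma^{O(1/\delta)}(N\gamma/\epsilon)^{\delta/2}$. The stated bounds follow, and they are invariant under the rescaling. ∎

#### Proof of Corollary 2

Run Algorithm 2 with accuracy $\epsilon/2$, and average $O((G^2+HN^2\gamma^2)/\epsilon^2)$ independent runs. For stationarity, use it with accuracy $\epsilon/8$ in Lemma 5. The constant-factor changes in $\epsilon$ and $\sigma$ are absorbed by enlarging $C$. ∎

## 6 Conclusion and Future Work

When the inner stage carries Gaussian noise, multi-step MAML admits polynomial, dimension-free guarantees for every inner stepsize. Its meta gradient can be estimated without Hessians, and at nearly the Monte Carlo rate with Hessian-vector products. Perturbing only the initialization does not permit such estimates.

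We have not determined the best powers of $N$ and $1/\sigma$. It is also open whether the nearly optimal rate can be reached with $O(1)$ stored vectors, and when anisotropic minibatch noise can replace the injected noise.

## Appendix A. Auxiliary Lemmas

**Lemma 1 (standard Gaussian facts).** *Let $\xi\sim\mathcal N(0,I)$ and $X=m+\tau\xi$.*

*(a) For square-integrable $Z$,*
$$\|\mathbb E[Z\xi]\|^2+\tfrac12\|\mathbb E[Z(\xi\xi^\top-I)]\|_F^2\le\operatorname{Var}Z.$$
*In particular, if $V$ is Lipschitz and $W(m)=\mathbb EV(X)$, then $\tau^2\|\nabla W(m)\|^2+\frac{\tau^4}2\|\nabla^2W(m)\|_F^2\le\operatorname{Var}V(X)$.*

*(b) Let $\varphi:\mathbb R^d\to\mathbb R$ and $u:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$, with bounded derivatives. Put $\omega=\langle X-m,u(X)\rangle/\tau^2-\operatorname{div}u(X)$. Then*
$$\mathbb E\langle\nabla\varphi(X),u(X)\rangle=\mathbb E[\varphi(X)\omega],\qquad\mathbb E\omega^2\le\tau^{-2}\mathbb E\|u(X)\|^2+\mathbb E\|\nabla u(X)\|_F^2.$$

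*(c) If $\varphi$ is $K$-Lipschitz and $q\ge1$ is an integer, then $\mathbb E|\varphi(\xi)-\mathbb E\varphi(\xi)|^{2q}\le2(2K^2)^qq!$. The centered $L^{2q}$ norm is thus at most $2K\sqrt q$, and the centered $L^4$ norm is at most $2K$.*

*Proof.* Part (a) is Bessel's inequality for the Hermite polynomials of degrees one and two. Its second statement follows from $\tau\nabla W=\mathbb E[V(X)\xi]$ and $\tau^2\nabla^2W=\mathbb E[V(X)(\xi\xi^\top-I)]$. Part (b) is Gaussian integration by parts together with the divergence inequality (Nualart, 2006, Proposition 1.3.1). Part (c) follows by integrating the Gaussian concentration bound $2e^{-t^2/(2K^2)}$ (Boucheron et al., 2013, Theorem 5.6). ∎

**Lemma 2.** *Let Assumption 2 hold. Fix an episode, $j\le N$, a point $y$ and $0<\tau\le\sigma$. Continue two independent rollouts from $X_j=y+\tau\zeta$ and $X_j'=y+\tau\zeta'$, where $\zeta,\zeta'$ are standard Gaussian. Put $Z=f(X_N)-f(X'_N)$. Then $\operatorname{Var}f(X_N)\le B^2/2$, and for every matrix $M$,*
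$$\mathbb E[Z\zeta]=\tau\nabla_y\mathbb Ef(X_N),\qquad\|\mathbb E[Z\zeta]\|\le B,\qquad\mathbb E\|ZM\zeta\|^2\le2B^2\|M\|_F^2.$$

*Proof.* We first show $\mathbb EZ^4\le B^4$. Clearly $|Z|\le B_0$. Also, $X_N$ is within $\alpha NG$ of $y$ plus the sum of its noises. That sum is an isotropic Gaussian with coordinate variance at most $(N+1)\sigma^2$. By Lemma 1(c), $f(X_N)$ is within $2\sigma G\sqrt{N+1}+\alpha NG^2$ of a constant in $L^4$. The same holds for $f(X'_N)$ with the same constant, which proves the claim.

Now $\operatorname{Var}f(X_N)=\mathbb EZ^2/2\le B^2/2$. The identity follows by differentiating the Gaussian density, since $X'_N$ is independent of $\zeta$. The norm bound follows from Lemma 1(a). The last bound follows from Cauchy–Schwarz and $\mathbb E\|M\zeta\|^4\le3\|M\|_F^4$. ∎

**Lemma 3.** *The filter (2) satisfies $\|Q\|\le2$ and $\|Q\|_F^2\le4n$, and $\Phi^\top$ has the same law as $\Phi$. If $P$ is an independent copy of $P_1$, then $\mathbb E\|P\Phi v\|^2\le\|v\|^2/n$ for every fixed $v$.*

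*Proof.* The matrix $\Phi$ is a contraction. The matrix $Q$ vanishes on vectors orthogonal to all $t$ probes, so it has rank less than $n$. These facts give the norm bounds. Transposition reverses the order of independent, identically distributed symmetric factors, which preserves the law.

Put $v_0=v$ and $v_{i+1}=(I-P_{i+1})v_i$. Then $\|P_{i+1}v_i\|^2=\|v_i\|^2-\|v_{i+1}\|^2$, and $P_{i+1}$ is independent of $v_i$. Take expectations and average over $i<n$. ∎

**Lemma 4.** *Let $x\sim\mathcal N(\mu,s^2I)$ with $s\le1$. Let $b$ be $C^1$ with Jacobian $J$, and suppose $\|b\|,\|J\|\le a$. Then every square-integrable scalar $\psi$ satisfies*
$$\|\mathbb E[\psi(x)J(x)]\|_F\le(3a/s)\|\psi\|_{L^2}.$$

*Proof.* Take a matrix $M$ with $\|M\|_F=1$, and apply Lemma 1(b) to $u=M^\top b$. We have
$$\operatorname{tr}(M^\top J)=\operatorname{div}u=\langle M(x-\mu),b(x)\rangle/s^2-\omega.$$
The first term has $L^2$ norm at most $a/s$, and $\mathbb E\omega^2\le a^2/s^2+a^2$. Hence $\|\operatorname{tr}(M^\top J)\|_{L^2}\le3a/s$. Apply Cauchy–Schwarz and take the supremum over $M$. ∎

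## Appendix B. The Outer Stage

Put $\tau=\sigma/\sqrt2$, and split each noise vector as $\sigma\xi_j=\tau\zeta_j+\tau\xi'_j$ with independent standard Gaussians. Include $\zeta_1,\dots,\zeta_N$ in the episode by translating the argument of $b_j$ by $\tau\sum_{i=1}^j\zeta_i$, and that of $f$ by $\tau\sum_{i=1}^N\zeta_i$. This defines a meta objective $\widetilde{\mathcal L}$ with noise level $\tau$ and the same $\alpha,G,L,B$, such that
$$\mathcal L(w)=\mathbb E\widetilde{\mathcal L}(w+\tau\zeta_0).$$
One oracle call for $\widetilde{\mathcal L}$ costs one call for $\mathcal L$.

**Lemma 5.** *Let $S\ge\gamma\ge\epsilon$. Suppose an estimator satisfies $\|\mathbb E\widehat g(y)-\nabla\widetilde{\mathcal L}(y)\|\le\epsilon/8$ and $\mathbb E\|\widehat g(y)\|^2\le S^2$ for all $y$. Then $O\big((1+\Delta/(\sigma\epsilon))S^2/\epsilon^2\big)$ runs of it suffice to find $\widehat w$ with $\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\epsilon$.*

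*Proof.* Set
$$q=\lceil2\gamma/\epsilon\rceil,\quad\beta=\tau/q,\quad n_1=\lceil192S^2/\epsilon^2\rceil,\quad n_2=\lceil n_1/q\rceil,\quad K=\lceil4\Delta/(\beta\epsilon)\rceil.$$
For $k=0,\dots,K-1$, form $g_k$ as follows, with a fresh standard Gaussian $\zeta$ in every copy. If $q$ divides $k$, average $n_1$ copies of $\widehat g(w_k+\tau\zeta)$. Otherwise put $h=(w_k-w_{k-1})/\tau$, and add to $g_{k-1}$ the average of $n_2$ copies of
$$\big(e^{\langle h,\zeta\rangle-\|h\|^2/2}-1\big)\,\widehat g(w_{k-1}+\tau\zeta).\tag{12}$$
Update $w_{k+1}=w_k-\beta g_k/\|g_k\|$, using any unit direction if $g_k=0$. Output $\widehat w$ uniformly from $w_0,\dots,w_{K-1}$.

Let $\bar g(w)=\mathbb E\widehat g(w+\tau\zeta)$, which is within $\epsilon/8$ of $\nabla\mathcal L(w)$. Given the past, (12) has mean $\bar g(w_k)-\bar g(w_{k-1})$. Since $\|h\|=1/q$, its second moment is at most $S^2(e^{1/q^2}-1)\le2S^2/q^2$. Within each block of $q$ steps, $g_k-\bar g(w_k)$ is thus a martingale with second moment at most
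$$\frac{S^2}{n_1}+\frac{2S^2}{qn_2}\le\frac{\epsilon^2}{64}.$$
It follows that $\mathbb E\|g_k-\nabla\mathcal L(w_k)\|\le\epsilon/4$.

By Lemmas 1(a) and 2, $\nabla\mathcal L$ is $(\gamma/\sigma)$-Lipschitz. Therefore
$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\beta\|\nabla\mathcal L(w_k)\|+2\beta\|g_k-\nabla\mathcal L(w_k)\|+\frac{\gamma\beta^2}{2\sigma}.$$
Summing over $k$ gives
$$\mathbb E\|\nabla\mathcal L(\widehat w)\|\le\frac\Delta{\beta K}+\frac\epsilon2+\frac{\gamma\beta}{2\sigma}\le\epsilon.$$
There are $O(1+\Delta/(\sigma\epsilon))$ blocks. Since $n_1\ge q$, each uses at most $3n_1$ runs. ∎
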